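# A SECOND-ORDER DENJOY–YOUNG–SAKS THEOREM AND ASYMPTOTIC CONTINGENT EPIDERIVATIVES IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to null sets of points and of directions, all possible patterns of the lower and upper second-order directional derivates of a Borel function on $\mathbb R^n$. At almost every point there are two possibilities. Either each derivate equals a common quadratic form on a symmetric set of directions and is infinite elsewhere, or the lower derivate is $-\infty$ on a half-space and the upper one is $+\infty$ on the opposite half-space. Conversely, every pattern allowed by this alternative occurs for a $C^1$ function on a set of positive measure. We deduce almost everywhere relations between the second-order tangent sets of epi-Lipschitz sets, and between the second-order epiderivatives of finite-dimensional set-valued maps with the Aubin property and a solid ordering cone. An application to Karush–Kuhn–Tucker multipliers is included.

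**Mathematics Subject Classification.** 26B05, 49J52, 49J53, 90C46.

*Keywords.* Asymptotic contingent epiderivative, second-order tangent set, Denjoy–Young–Saks theorem, second-order rectifiability, Karush–Kuhn–Tucker multiplier.

## 1. INTRODUCTION

An optimality condition can be used only where the derivatives in it exist. In set-valued optimization this has been a concern since Jahn and Rauh [8] defined the contingent epiderivative and Chen and Jahn [5] generalized it. Second-order versions were given by Jahn *et al.* [9] and Li *et al.* [14]. Since the second-order contingent set may be empty, Penot [18] complemented it with an asymptotic cone, which was later used by Khan and Tammer [12] and Ouyang *et al.* [17]. Tung [23] built a generalized epiderivative from this cone. He showed by examples that it can exist when the epiderivative of [9] does not, and proved Karush–Kuhn–Tucker (KKT) rules under derivability and convexity assumptions. His examples concern exceptional points. It is natural to ask how these objects behave at typical points of a nonsmooth, nonconvex map.

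At first order such questions are answered by the Denjoy–Young–Saks theorem and its geometric form for contingent cones (see [19], Chap. IX, and [25] for Banach spaces). These results list the relations that hold almost everywhere between the derivates of an arbitrary function.

At second order, the results known to us are sufficient conditions for differentiability. Alexandrov [3] treated convex functions, and Trudinger [22] treated solutions of elliptic equations. Marcinkiewicz and Zygmund [15], Calderón and Zygmund [4] and Weiss [24] assumed two-sided bounds for the remainder. Extending a result of Alberti [2], Menne and Santilli [16] proved second-order rectifiability at the points where a closed set can be touched by a ball. Some hypothesis is needed even for $C^1$ functions, by an example of Kohn [13]. In several variables, all these criteria use information on whole neighborhoods or whole lines. An asymptotic epiderivative gives much less, namely one inequality along one ray.

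In this paper we give the complete second-order list. Let $L(x,u)$ and $U(x,u)$ be the lower and upper limits, as $t\downarrow0$, of
$$2t^{-2}\big[f(x+tu)-f(x)-t\langle a(x),u\rangle\big],$$
where $f$ is a Borel function on $\mathbb R^n$ and $a$ is its gradient, or any Borel vector field. Theorem 3.2 states that, at almost every $x$, one of the following holds up to a null set of directions.

- There is a quadratic form $Q$ such that $L=Q$ on a symmetric cone and $L=-\infty$ off it, while $U=Q$ on a symmetric cone and $U=+\infty$ off it.
- There is $\nu\ne0$ such that $L=-\infty$ where $\langle\nu,u\rangle<0$, and $U=+\infty$ where $\langle\nu,u\rangle>0$.

Moreover, almost all points where the second case fails are covered by countably many sets on which $f$ agrees with a $C^2$ function. For graphs, the touching ball of [16] can therefore be replaced by $n+1$ arbitrarily narrow cones of half-parabolas whose axes positively span $\mathbb R^n$. Theorem 4.1 shows that there are no further relations: every pair $(L,U)$ of either kind occurs for a $C^1$ function on a set of positive measure.

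For finite-dimensional maps with the Aubin property and a solid ordering cone, this locates the phenomenon studied in [23]. At almost every boundary point of the epigraph, and up to null sets, either the asymptotic epiderivative exists only within a half-space of tangent directions, or it coincides with the first-order epiderivative wherever it exists. In the latter case the epiderivative of [9] exists in the same directions and is given by a quadratic form.

For $n=1$ the alternative is essentially classical (compare [15]), and so is the density argument used for the quadratic case. Our main step uses sliding paraboloids, a method from elliptic equations (see [20]). Here there is no equation, and the inequalities hold only on a measurable set. A blow-up argument and a covering argument deal with these two difficulties. The constructions use Falconer's sets with prescribed projections [6], and staircases in the spirit of [1, 13].

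Section 2 fixes notation and recalls the tools. Section 3 proves the alternative and Section 4 its converse. Section 5 applies them to epiderivatives and multipliers.

## 2. PRELIMINARIES

We write $|E|$ for Lebesgue measure, $B(x,t)$ for an open ball, and $B_t:=B(0,t)$. Vectors $w_i$ *positively span* $\mathbb R^n$ if $\max_i\langle e,w_i\rangle>0$ for every $e\neq0$. A set $\Sigma$ is *symmetric* if $\Sigma=-\Sigma$.

**Definition 2.1** (see [18, 23]). Let $T(M,p)$ be the contingent cone of a set $M$ at $p$. For a direction $u$ and a vector $w$, consider the condition
$$\exists w_j\to w:\quad p+t_ju+\tfrac12t_jr_jw_j\in M\ \text{ for large } j.$$

(i) $T^2(M,p,u)$ (resp., $A^2(M,p,u)$) is the set of $w$ satisfying it for some (resp., every) sequence $t_j=r_j\downarrow0$.

(ii) $T''(M,p,u)$ (resp., $A''(M,p,u)$) is the set of $w$ satisfying it for some (resp., every) sequence $(t_j,r_j)\downarrow(0,0)$ with $t_j/r_j\to0$.

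$M$ is *second-order derivable* at $(p,u)$ if $T^2=A^2$, and *asymptotically derivable* if $T''=A''$. These sets do not change when $M$ is replaced by its closure.

**Definition 2.2** (see [5, 9, 14, 23]). Let $Y$ be ordered by a pointed closed convex cone $C$. For $F:X\rightrightarrows Y$, put $M=\operatorname{epi}F:=\{(x,y)\mid y\in F(x)+C\}$, and let $p\in\operatorname{gph}F$ and $u\in X\times Y$. The epiderivatives $D_gF(p)$, $D_g^2F(p,u)$, $D_g^{c(2)}F(p,u)$ and $D''_gF(p,u)$ are the maps
$$x\mapsto\operatorname{Min}_C\{y\mid(x,y)\in\mathcal T\},$$
where $\mathcal T$ is $T(M,p)$, $T^2(M,p,u)$, $T(T(M,p),u)$ and $T''(M,p,u)$, respectively.

Besides standard measure theory [7, 11], we use the following known results.

**Proposition 2.3.**

(i) ([21], Chap. VI; [7], 3.1.15). Let $K\subseteq\mathbb R^n$ be compact with $|K|>0$. Let $q:K\to\mathbb R^n$ be Lipschitz, and suppose that $|f(x')-f(x)-\langle q(x),x'-x\rangle|\le\Gamma|x'-x|^2$ on $K\times K$. Then $f$ agrees with a function in $C^2(\mathbb R^n)$ on a compact subset of $K$ of positive measure.

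(ii) ([19], Chap. IV). Almost every point of a measurable set is a density point with respect to rectangles of arbitrary shape with sides parallel to fixed axes.

(iii) ([6]). Let $n\ge2$, and let a subset $Z_\Pi$ of each linear hyperplane $\Pi\subset\mathbb R^n$ be given in a jointly measurable way. Then there is a Borel set whose orthogonal projection onto $\Pi$ differs from $Z_\Pi$ by a null set, for almost every $\Pi$.

**Lemma 2.4.** *Let $K\subseteq\mathbb R^n$ be compact and $u,w\in\mathbb R^n$. For almost every $x\in K$ there are $t_j\downarrow0$ with $x+t_ju+\frac12t_j^2w\in K$.*

*Proof.* Translations are continuous in $L^1$. So we can choose $t_j\downarrow0$ with $\sum_j|K\setminus(K-t_ju-\frac12t_j^2w)|<\infty$, and apply the Borel–Cantelli lemma. $\square$

## 3. SECOND-ORDER DERIVATES AT ALMOST EVERY POINT

Let $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^n$ be Borel. No relation between them is assumed. For $u\ne0$ put
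$$R_f(x,u,t):=\frac{2[f(x+tu)-f(x)-t\langle a(x),u\rangle]}{t^2},$$
$$L(x,u):=\liminf_{t\downarrow0}R_f(x,u,t),\qquad U(x,u):=\limsup_{t\downarrow0}R_f(x,u,t).$$
Let $S_-^k(x)$ (resp., $S^k_+(x)$) be the set of $u$ such that $R_f(x,u,t)\ge-k$ (resp., $\le k$) for $0<t\le1/k$. As $k\to\infty$, these sets increase to the cones
$$S_-(x):=\{u\mid L(x,u)>-\infty\},\qquad S_+(x):=\{u\mid U(x,u)<+\infty\}.$$
Projections of Borel sets are universally measurable. Hence all these objects are measurable in $(x,u)$ and in each variable, and Fubini's theorem applies.

**Definition 3.1.** Let $L,U:\mathbb R^n\setminus\{0\}\to[-\infty,+\infty]$ be measurable and positively homogeneous of degree two.

(i) $(L,U)$ is of *quadratic type* if there are a quadratic form $Q$ and symmetric measurable cones $\Sigma_-,\Sigma_+$ such that, almost everywhere,
$$L=\begin{cases}Q&\text{on }\Sigma_-,\\-\infty&\text{elsewhere,}\end{cases}\qquad U=\begin{cases}Q&\text{on }\Sigma_+,\\+\infty&\text{elsewhere.}\end{cases}$$

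(ii) $(L,U)$ is of *half-space type* if there is $\nu\neq0$ such that $L=-\infty$ almost everywhere on $\{\langle\nu,\cdot\rangle<0\}$ and $U=+\infty$ almost everywhere on $\{\langle\nu,\cdot\rangle>0\}$.

The type of a point $x$ is that of the pair $(L(x,\cdot),U(x,\cdot))$. A compact set $K$ is a *$C^2$-piece* if $f=g$ and $a=\nabla g$ on $K$ for some $g\in C^2(\mathbb R^n)$.

**Theorem 3.2.** *For all Borel $f$ and $a$ there is a countable union $\mathcal R$ of $C^2$-pieces such that:*

(i) *almost every $x\in\mathcal R$ is of quadratic type, with $Q=\nabla^2g(x)$ for the function $g$ of a piece containing $x$;*

(ii) *almost every $x\notin\mathcal R$ is of half-space type.*

The following example shows why the second type must be allowed.

**Example 3.3.** Remove from $\mathbb R$, for every $j\ge1$, the open intervals of length $2^{-j}/(4j^2)$ centered at the points of $2^{-j}\mathbb Z$. The remaining set $K$ has positive measure. Let $f(x):=\int_0^{x_1}\mathbf 1_{\mathbb R\setminus K}$. For almost every $x$ with $x_1\in K$ one has $\nabla f(x)=0$. Every interval of length $2^{1-j}$ contains removed points of measure at least $2^{-j}/(4j^2)$. Hence $L=U=+\infty$ for $u_1>0$, and $L=U=-\infty$ for $u_1<0$.

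We first make the directions and the constants uniform.

**Lemma 3.4.** *Let $W$ be a set of positive measure, no point of which is of half-space type. After replacing $(f,a)$ by $(-f,-a)$ if necessary, there are a compact $E\subseteq W$ with $|E|>0$ and $f|_E$ continuous, and vectors $u_1,\dots,u_N,v_1,\dots,v_{N'}$ of norm at most $\frac12$, with $N'\geq0$, such that:*

(a) *the $u_i$ span $\mathbb R^n$, and the $u_i$ together with the $-v_j$ positively span $\mathbb R^n$;*

(b) *for every $\eta>0$ there are $\rho\in(0,\eta)$ and $k$ such that, for all $x\in E$ and all $i,j$,*
$$|B(u_i,\rho)\setminus S_-^k(x)|\le\eta|B_\rho|,\qquad|B(v_j,\rho)\setminus S_+^k(x)|\le\eta|B_\rho|.$$

*Proof.* For $x\in W$, the set $S_-(x)\cup(-S_+(x))$ has positive measure in every open half-space through the origin. Changing signs and shrinking $W$, we may assume that $|S_-(x)|>0$ on $W$.

By compactness of the sphere, for each $x\in W$ there are finitely many density points $u_i$ of $S_-(x)$ and $v_j$ of $S_+(x)$ that satisfy (a). Condition (a) is open, so such tuples form a set of positive measure for some $(N,N')$. By Fubini's theorem, one tuple serves a set of points $x$ of positive measure. Since $S_\pm(x)$ are cones, we may scale the tuple.

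For $\eta=1/l$, choose first $\rho$ and then $k$ so that (b) holds outside a set of points of arbitrarily small measure. Remove these sets for all $l$, keeping positive measure, and apply Lusin's theorem. $\square$

The next lemma says that a paraboloid touching $f|_E$ from above stays close to $f$ at points surrounding the contact point, at all scales where $E$ is dense.

**Lemma 3.5.** *Let $E$ be as in Lemma 3.4. There are $\varepsilon,c\in(0,1)$ and $\Gamma$ with the following property. Let $0<r\le r_0\le1$, $\mu\ge1$ and $x\in E$. Let $P$ be a quadratic polynomial with Hessian $\mu I$, and put $h:=P-f$. Assume that*

- *$h\ge0$ on $E$ and $h(x)=0$;*
- *$h\le3\mu t^2$ on $E\cap\operatorname{cl}B(x,t)$ for $t\ge r_0$;*
- *$|B(x,t)\setminus E|\le\varepsilon|B_t|$ for $r\le t\le r_0$.*

*Then, for $r\le t\le\varepsilon r_0$ and every unit vector $e$, there is $z\in E$ with*
$$\langle e,z-x\rangle\ge ct,\qquad h(z)\le\Gamma\mu t^2.$$

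*Proof.* Let $(w_i)$ list the $u_i$ and the $-v_j$. Choose $c,\eta_0\in(0,\frac12)$ such that
$$\max_i\langle e,w_i'\rangle\ge c|e|\quad\text{for all } e,\text{ whenever all }|w_i'-w_i|\le\eta_0.\tag{3.1}$$
Let $\rho_0,k_0$ correspond to $\eta_0$ in (b). We require $\varepsilon<\min\{\rho_0^n/2,1/k_0\}$. Put $b:=\nabla P-a$. For $y\in E$, $0<\tau\le1/k$ and $|u|,|v|\le1$,
$$\begin{aligned}h(y+\tau u)&\le h(y)+\tau\langle b(y),u\rangle+k\mu\tau^2&&\text{if }u\in S_-^k(y),\\ h(y+\tau v)&\ge h(y)+\tau\langle b(y),v\rangle-k\mu\tau^2&&\text{if }v\in S_+^k(y).\end{aligned}\tag{3.2}$$

*First case: $N'=0$.* By (b) and the density assumption, there are $u_i'\in B(u_i,\rho_0)\cap S_-^{k_0}(x)$ with $z_i:=x+tu_i'\in E$. Since $h(z_i)\ge0=h(x)$, (3.2) gives $\langle-b(x),u_i'\rangle\le k_0\mu t$ for all $i$. Thus $|b(x)|\le k_0\mu t/c$ by (3.1). Using (3.2) again, $h(z_i)\le k_0(1+1/c)\mu t^2$. By (3.1), one of the $z_i$ is the required point.

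*Second case: $N'\ge1$.* Put
$$m(t):=\max_{E\cap\operatorname{cl}B(x,t)}h,\qquad\Theta:=\sup_{t\ge r}\frac{m(t)}{\mu t^2}<\infty.$$
The set $E$ meets each ball $B(x+tw_i,\rho_0t)$. By (3.1), it suffices to bound $\Theta$ uniformly when $\varepsilon$ is small enough. Suppose instead that there are data, indexed by $l$, with $\varepsilon_l\to0$ and $\Theta_l\to\infty$.

Choose $t_l\ge r_l$ with $m_l:=m(t_l)\ge\frac12\Theta_l\mu_lt_l^2$. For large $l$, the second assumption gives $t_l<r_{0,l}$, and then $t_l^2\le6r_{0,l}^2/\Theta_l$. On $E_l:=(E-x_l)/t_l$ define
$$h_l(z):=\frac{h(x_l+t_lz)}{m_l},\qquad b_l(z):=\frac{t_l\,b(x_l+t_lz)}{m_l},$$
and extend both by zero. Then $|B_\varrho\setminus E_l|\to0$ for every $\varrho$, and
$$0\le h_l(z)\le2\max\{1,|z|^2\},\qquad h_l(0)=0,\qquad\max_{\operatorname{cl}B_1}h_l=1.$$
Since $t_l\to0$ and $\mu_lt_l^2/m_l\to0$, the quadratic terms in (3.2) become $o(1)$ after rescaling, for fixed $k$ and $\tau=st_l$ with $s$ fixed.

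Below, $\Gamma_\varrho$ denotes constants independent of $l$, $\eta$ and $s\le\varrho$. Let $z\in E_l\cap B_\varrho$ with $l$ large. As in the first case, we can apply (3.2) with $s=1$, in directions $\rho_0$-close to the $u_i$ and $v_j$, with endpoints in $E_l$. Since $h_l$ is locally bounded, (3.1) gives $|b_l(z)|\le\Gamma_\varrho$. Passing to a subsequence, $h_l\to\bar h\ge0$ and $b_l\to\bar b$ weak\* in $L^\infty$ on every ball.

Fix $0<s\le\varrho$ and $\eta\in(0,\frac12)$, with $\rho,k$ from (b). Let $\mathcal A$ denote averaging over balls of radius $s\rho$. For $z\in E_l\cap B_\varrho$, the rescaled first inequality of (3.2) holds for all $u\in B(u_i,\rho)$ outside a fraction $\eta+o(1)$. On that fraction both sides are bounded. The same applies to the second inequality. Also $\mathcal Ah_l\to\mathcal A\bar h$ locally uniformly. Averaging therefore gives, uniformly in $z\in E_l\cap B_\varrho$,
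$$\begin{aligned}\mathcal A\bar h(z+su_i)&\le h_l(z)+s\langle b_l(z),u_i\rangle+\Gamma_\varrho\eta+o(1),\\ \mathcal A\bar h(z+sv_j)&\ge h_l(z)+s\langle b_l(z),v_j\rangle-\Gamma_\varrho\eta-o(1).\end{aligned}\tag{3.3}$$

Take weak\* limits, let $\eta\to0$, and convolve with a nonnegative mollifier. The mollifications $\tilde h,\tilde b$ of $\bar h,\bar b$ satisfy, for all $z$ and $s>0$,
$$\tilde h(z+su_i)\le\tilde h(z)+s\langle\tilde b(z),u_i\rangle,\qquad\tilde h(z+sv_j)\ge\tilde h(z)+s\langle\tilde b(z),v_j\rangle.$$
Letting $s\downarrow0$ yields $\langle\nabla\tilde h-\tilde b,w_i\rangle\le0$ for all $i$, so $\tilde b=\nabla\tilde h$. The first inequality now shows that $\partial^2_{u_i}\tilde h\le0$. A nonnegative concave function on a line is constant, and the $u_i$ span $\mathbb R^n$. Hence $\tilde h$ is constant for every mollifier, and so is $\bar h$.

The first inequality of (3.3) at $z=0$ gives $\bar h\le\Gamma_2(s+\eta)$ for all small $s,\eta$. Thus $\bar h=0$. The second inequality, at a point where $h_l=1$, then gives $0\ge1-\Gamma_2(s+\eta)$, a contradiction. $\square$

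*Proof of Theorem 3.2.* Choose a countable union $\mathcal R$ of $C^2$-pieces that contains every $C^2$-piece up to a null set.

(i) Let $K$ be a piece with function $g$, and put $\varphi:=f-g$. For $x\in K$,
$$R_f(x,u,t)=\nabla^2g(x)(u,u)+2\varphi(x+tu)/t^2+o(1).$$
Fix $u\ne0$. The points of $K$ where $L(x,u)>-\infty$ are covered by the sets
$$K_k:=\{x\in K\mid\varphi(x+tu)\ge-kt^2\text{ for }0<t\le1/k\}.\tag{3.4}$$
Almost every $x\in K_k$ is a density point of $K_k$ on the line $x+\mathbb Ru$. For such $x$ and small $s$ of either sign, there is $x+s'u\in K_k$ with $0<s-s'=o(|s|)$. Hence
$$\varphi(x+su)\ge-k(s-s')^2=o(s^2),\qquad\varphi(x+s'u)=0.$$
Thus $L(x,u)=L(x,-u)=\nabla^2g(x)(u,u)$. The same argument applies to $U$, and Fubini's theorem gives (i).

(ii) Suppose that (ii) fails. Take $E$, disjoint from $\mathcal R$, from Lemma 3.4, and $\varepsilon,c,\Gamma$ from Lemma 3.5. We find a $C^2$-piece of positive measure in $E$, which is a contradiction.

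Let $\varepsilon'\in(0,\frac12)$ be small in terms of $n,\varepsilon,c,\Gamma$. Choose a density point $x_0$ of $E$ and $r_0\le1$ such that $|B(x_0,3r_0)\setminus E|\le\varepsilon'|B_{r_0}|$. Choose $\mu\ge1$ with $\operatorname{osc}_Ef\le\mu r_0^2/2$. Put $Y:=E\cap\operatorname{cl}B(x_0,r_0)$.

Call $x$ a *contact point with vertex* $y\in Y$ if it maximizes $f-\frac\mu2|\cdot-y|^2$ over $E$. Comparison with the point $y$ gives $|x-y|\le r_0$. Therefore
$$P(z):=f(x)+\tfrac\mu2\big(|z-y|^2-|x-y|^2\big)$$
satisfies the first two assumptions of Lemma 3.5. Put
$$r(x):=\sup\{t\in(0,r_0]\mid|B(x,t)\setminus E|>\varepsilon|B_t|\},\qquad\sup\emptyset:=0.$$
Then $r(x)\le(\varepsilon'/\varepsilon)^{1/n}r_0$. If $r(x)>0$, continuity gives $|B(x,r(x))\setminus E|=\varepsilon|B_{r(x)}|$.

Let $x,x'$ be contact points with vertices $y,y'$ and polynomials $P,P'$. We claim that, for $t>0$,
$$r(x)\le t\le\varepsilon r_0\ \text{ and }\ |x-x'|\le ct/2\quad\Longrightarrow\quad|y-y'|\le2\Gamma t/c.\tag{3.5}$$
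Indeed, $\lambda:=P'-P$ is affine with gradient $\mu(y-y')$. Moreover $\lambda\ge f-P$ on $E$, and $\lambda(x')\le0$. If $y\ne y'$, Lemma 3.5 with $e=(y'-y)/|y'-y|$ gives $z$ such that
$$-\Gamma\mu t^2\le\lambda(z)\le-\mu|y-y'|\langle e,z-x'\rangle\le-\mu|y-y'|\,ct/2.$$
This proves (3.5).

By Vitali's lemma, there are disjoint balls $B(x_j,r(x_j))$, centered at contact points, whose fivefold enlargements cover all contact points with $r>0$. Their total measure is at most $(\varepsilon'/\varepsilon)|B_{r_0}|$. Apply (3.5) at $x_j$ with $t=10r(x_j)/c$. It shows that the vertices of all these contact points form a set of outer measure at most
$$(20\Gamma/c^2)^n(\varepsilon'/\varepsilon)|B_{r_0}|<|Y|.$$

The contact points with $r=0$ form a compact set $K$. By (3.5), each $x\in K$ has a unique vertex $y(x)$, and the bounded map $x\mapsto y(x)$ is Lipschitz. Its image has positive measure, so $|K|>0$.

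Put $q(x):=\mu(x-y(x))$. For $x,x'\in K$,
$$f(x')-f(x)-\langle q(x),x'-x\rangle\le\tfrac\mu2|x'-x|^2.$$
Exchanging $x$ and $x'$ and using that $q$ is Lipschitz gives a quadratic lower bound as well. By Proposition 2.3(i), $f$ agrees with some $g\in C^2$ on a compact $K'\subseteq K$ of positive measure.

Finally, by Lemma 2.4, for almost every $x\in K'$ and almost every $u$ there are $t_j\downarrow0$ with
$$R_f(x,u,t_j)=2\langle\nabla g(x)-a(x),u\rangle/t_j+O(1).$$
If $\nabla g(x)\ne a(x)$, then $x$ is of half-space type, which is excluded on $E$. So $\nabla g=a$ almost everywhere on $K'$, and $K'$ contains a $C^2$-piece of positive measure. $\square$

When the sets of directions are large in the sense of category, no exceptional directions remain in the expansion.

**Corollary 3.6.** *Let $f$ be continuous and $a$ Borel. The following holds at almost every $x$.*

(i) *If $S_-(x)$ is nonmeager in every open half-space through the origin, then $x\in\mathcal R$ and, with $Q$ as in Theorem 3.2,*
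$$f(x+z)\ge f(x)+\langle a(x),z\rangle+\tfrac12Q(z)+o(|z|^2).\tag{3.6}$$

(ii) *If $S_-(x)\cap S_+(x)$ is nonmeager, then $x\in\mathcal R$ and (3.6) holds with equality.*

*Proof.* The sets $S^k_\pm(x)$ are closed in $\mathbb R^n\setminus\{0\}$. So in (i) every open half-space contains a ball lying in some $S_-^k(x)$, and in (ii) some $S_-^k(x)\cap S_+^k(x)$ contains a ball. In both cases $x$ is not of half-space type, and we may assume that it lies in a piece $K$.

For a rational ball $B$ and an integer $k$, let $K_{B,k}$ be the set of $x\in K$ such that $\varphi(x+tu)\ge-kt^2$ for all $u\in B$ and $0<t\le1/k$. Let $x$ be a density point of $K_{B,k}$, let $\varepsilon>0$, and put $t=\varepsilon|z|$. For small $z$, the ball $x+z-tB$ meets $K_{B,k}$. Hence $\varphi(x+z)\ge-k\varepsilon^2|z|^2$. This proves (3.6). For (ii), apply the same argument to $-f$. $\square$

## 4. REALIZATION OF ALL ADMISSIBLE PAIRS

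In this section $a$ is always the gradient, and directions are unit vectors.

**Theorem 4.1.** *Let $(L_0,U_0)$ be a pair of quadratic type or of half-space type. There are $f\in C^1(\mathbb R^n)$ and a set $E$ of positive measure such that, for every $x\in E$,*
$$L(x,\cdot)=L_0\quad\text{and}\quad U(x,\cdot)=U_0\quad\text{almost everywhere.}$$

In both cases we take
$$f(x):=\tfrac12Q(x)+\sum_{k\ge1}r_k^2G_k(y_k),\qquad y_k:=x/r_k+\omega_k.$$
The functions $G_k$ are smooth and periodic, and the $\omega_k$ are independent and uniformly distributed on the period cubes. For fixed $x$, the $y_k$ are independent and uniform modulo the periods. The series will converge in $C^1$, so that
$$R_f(x,u,t)=Q(u)+\sum_kR_{G_k}(y_k,u,t/r_k).\tag{4.1}$$

Each $G_k$ comes with a periodic set $E_k$, and $\sum_k\mathbb P(y_k\notin E_k)\le\frac12$. Thus
$$E(\omega):=\{x\in[0,1]^n\mid y_k\in E_k\text{ for all }k\}$$
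has expected measure at least $\frac12$. By Fubini's theorem, it suffices to fix $x$ and verify the conclusion for almost all $(\omega,u)$ with $x\in E(\omega)$.

### 4.1. Quadratic type

Let $\Sigma$ be $\Sigma_-$ or $\Sigma_+$. We need countably many compact null sets with two properties. Along almost every $u\in\Sigma$, all of them have null projections. Along almost every $u\notin\Sigma$, at least one has a projection of positive measure.

If $\Sigma$ is null, take the unit sphere. If its complement is null, take the empty set. Otherwise $n\ge2$, and Proposition 2.3(iii) gives a Borel set $Z$ with these projection properties. It is null by Fubini's theorem. For each $u$ and each point in the projection of $Z$ along $u$, select measurably a point of $Z$ above it ([11], Thm. 18.1). By Lusin's theorem, a $\sigma$-compact subset of $Z$ contains almost all selected points. Its compact parts are the required sets.

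List the sets for $\Sigma_-$ as $Z_2,Z_4,\dots$ and those for $\Sigma_+$ as $Z_1,Z_3,\dots$, each infinitely often. Put $\tilde Z_k:=Z_k+\mathbb Z^n$. By compactness, we can choose $\gamma_k\in(0,1)$ such that:

- $E_k:=\{y\mid\operatorname{dist}(y,\tilde Z_k)\ge2\gamma_k\}$ has density at least $1-2^{-k-1}$;
- the pairs $(y,u)$, with $y\in[0,1]^n$ and $u$ a unit vector of the corresponding cone, for which $y+[0,k]u$ comes within $\gamma_k$ of $\tilde Z_k$, have measure at most $2^{-k}$.

Let $\beta_k$ be smooth and $\mathbb Z^n$-periodic with values in $[0,1]$, equal to $1$ on $\tilde Z_k$ and to $0$ outside its $\gamma_k$-neighborhood. Put $G_k:=(-1)^{k+1}k\beta_k$. Choose $r_k\le1$ with
$$r_k\|G_k\|_{C^1}\le2^{-k},\qquad r_k\le2^{-k}\gamma_{k-1}r_{k-1}.$$

For $y\in E_k$ one has $R_{G_k}(y,u,s)=2G_k(y+su)/s^2$, and this vanishes for $s\le\gamma_k$. Let $\gamma_kr_k\le t\le\gamma_{k-1}r_{k-1}$. The terms of (4.1) with $j<k$ vanish, and those with $j>k$ are at most $2j4^{-j}$ in absolute value. So, as $k\to\infty$,
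$$R_f(x,u,t)=Q(u)+2G_k(y_k+su)/s^2+o(1),\qquad s=t/r_k.$$
Taking $s=\gamma_k$ shows that $L\le Q(u)\le U$.

For almost all $(\omega,u)$ with $u\in\Sigma_-$, the Borel–Cantelli lemma shows that $G_k$ vanishes on $y_k+[0,k]u$ for all large even $k$. The middle term is then at least $-2/k$ for even $k$, and it is nonnegative for odd $k$. Hence $L=Q(u)$.

For almost every $u\notin\Sigma_-$, consider the independent events that $y_k+[0,1]u$ meets $\tilde Z_k$, for $k$ even. Infinitely many have the same positive probability, so almost surely infinitely many occur. Each gives $s\in[\gamma_k,1]$ at which the middle term is at most $-2k$. Hence $L=-\infty$. The argument for $U$ is symmetric. $\square$

### 4.2. Half-space type

We may assume that $\nu=e_1$, and we take $Q=0$. Here $u_1$ and $y_1$ denote first coordinates within the following lemma and its proof.

**Lemma 4.2.** *Let $0<\eta<\frac12$, put $K:=128/\eta$, and let $\Lambda$ be smooth on the unit sphere. There is $\theta>0$ such that, for every $\varepsilon\in(0,\frac18)$, there is $\Gamma$ with the following property. For some arbitrarily small $\sigma>0$ there are a smooth periodic $G$ with $\|G\|_{C^1}\le\Gamma$, a periodic set $E$ of density at least $1-4\varepsilon$, and periodic subsets $E',E''\subseteq E$ of densities at least $\theta$ and $\frac14$, such that $R(s):=R_G(y,u,s)$ satisfies, for $y\in E$:*

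(a) *if $u_1\ge\eta$, then $R(s)\ge0$ for $s\le\sigma$ and for $s\ge K$, $R(s)\ge\Lambda(u)-\eta$ for $\sigma\le s\le K$, and $R(\sigma)\ge1/\sigma$; if $u_1\le-\eta$, the same holds for $-R$ and $-\Lambda$;*

(b) *$|R(1)-\Lambda(u)|\le\eta$ if $y\in E'$;*

(c) *$R(s)=0$ for $s\le\varepsilon\sigma/K$, and also for $s\le\sigma/K$ if $y\in E''$.*

*Proof.* Put $\lambda:=1+\max|\Lambda|$ and $\delta':=2K\lambda/\eta$. Extend $\Lambda$ homogeneously with degree two. Take an integer $N\ge10/\eta$ and a smooth $\chi:\mathbb R\to[0,1]$ supported in $[\frac12,2]$ with $\chi(1)=1$. Let $\psi$ be the $N\mathbb Z^n$-periodization of
$$\chi(|y|)\big(\tfrac12\Lambda(y)-\delta'y_1\big).$$
Then $|\psi|\le3\delta'$. Balls and shells below are periodized in the same way. For a slope $d$ put
$$\mathcal M_d(y,u,s):=2[\psi(y+su)-\psi(y)+dsu_1]/s^2.$$
In (a) we treat $u_1\ge\eta$; for $u_1\le-\eta$ all signs are reversed.

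For $\frac14\le s\le3$,
$$\mathcal M_{\delta'}(0,u,s)=\chi(s)\Lambda(u)+(1-\chi(s))\,2\delta'u_1/s\ge\Lambda(u),$$
with equality at $s=1$ for every $u$. Choose $\alpha\in(0,\frac14)$ such that replacing $0$ by any $y$ with $|y|\le\alpha$ changes this quantity by at most $\eta/2$.

For such $y$ and $s\notin[\frac14,3]$, either $\psi(y+su)=0$, or $s\ge N-3\ge6/\eta$. In both cases $\mathcal M_{\delta'}\ge\delta'\eta/s$. Next put
$$\delta:=\max\{\delta',2\|\nabla\psi\|_\infty/\eta\},\qquad\Phi(y):=y_1+\psi(y)/\delta.$$
Then $|\nabla\Phi|\le2$ and $\partial_u\Phi\ge\eta/2$. So $\mathcal M_\delta\ge\delta'\eta/s$ for all $y$ and $s$.

Choose $\gamma<\alpha/2$ such that the $\gamma$-neighborhood of the shell $\alpha\le|y|\le\alpha+\gamma$ has density at most $\varepsilon$. Let $d(\cdot)$ be smooth and periodic with values in $[\delta',\delta]$, equal to $\delta'$ inside the shell and to $\delta$ outside it. Let $\zeta$ be smooth and $1$-periodic with $|\zeta|\le1$, such that $S(\tau):=\tau+\zeta(\tau)$ is nondecreasing and is constant on $[\varepsilon/2,1-\varepsilon/2]$. For $\kappa$ the reciprocal of a large integer, put
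$$G:=\psi+\kappa\,d\,\zeta(\Phi/\kappa),\qquad\sigma:=8\kappa/\eta<\gamma.$$
The norm $\|G\|_{C^1}$ is bounded independently of $\kappa$.

Let $E$ consist of the points at distance at least $\gamma$ from the shell with $\Phi/\kappa\in[\varepsilon,1-\varepsilon]+\mathbb Z$. Let $E'$ be its part in $B_{\alpha/2}$, and $E''$ its part where $\Phi/\kappa\in[\frac14,\frac34]+\mathbb Z$. Since $\partial_1\Phi>0$, the function $\Phi/\kappa$ becomes equidistributed modulo $1$ as $\kappa\to0$. This gives the stated densities, with $\theta$ equal to half the density of $B_{\alpha/2}$.

Let $y\in E$. On $B(y,\gamma)$ the function $d$ is constant, and
$$G(z)+dz_1=d\kappa S(\Phi(z)/\kappa).$$
Hence $\nabla G(y)=-d(y)e_1$, and (c) follows because $\sigma/K=\kappa/16$. The same identity gives $R(s)\ge0$ for $s\le\gamma$, and
$$R(s)\ge2d(y)\,(s\eta/2-2\kappa)/s^2\ge\delta'\eta/(2s)\qquad(\sigma\le s\le\gamma).$$
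For $s\ge\gamma$ and small $\kappa$,
$$|R(s)-\mathcal M_{d(y)}(y,u,s)|\le4\delta\kappa/s^2\le\min\{\eta/2,\ \delta'\eta/(2s)\}.$$
This gives (b). It also gives $R(s)\ge\delta'\eta/(2s)=K\lambda/s$ for all $s\ge\sigma$, except when $|y|\le\alpha$ and $\frac14\le s\le3$. In that case $R(s)\ge\Lambda(u)-\eta$. Thus (a) holds. $\square$

We now finish the proof of Theorem 4.1. Let $\Lambda$ equal $L_0$ where $\langle e_1,u\rangle>0$ and $U_0$ where $\langle e_1,u\rangle<0$. Choose smooth $\Lambda_k\to\Lambda$ almost everywhere, and a nonincreasing sequence $\eta_k\to0$. The number $\theta_k$ depends only on $(\eta_k,\Lambda_k)$. Repeating each pair often enough, we may assume that $\sum_{k\text{ even}}\theta_k=\infty$.

Put $\varepsilon_k:=2^{-k-3}$, which fixes all $\Gamma_k$. Apply Lemma 4.2 with $\sigma_k\le\min\{\varepsilon_k,2^{-k}/\Gamma_{k+1}\}$, and set
$$r_1:=1,\qquad r_{k+1}:=\sigma_kr_k/K_{k+1}.$$
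Then $r_{k+1}\Gamma_{k+1}\le2^{-k}$, so $f\in C^1$.

Let $x\in E(\omega)$, $\langle e_1,u\rangle>0$ and $\Lambda_k(u)\to\Lambda(u)$. By (c), the finitely many terms of (4.1) with $\eta_j>\langle e_1,u\rangle$ vanish for small $t$. The intervals $[\sigma_kr_k,K_kr_k]$ cover all small $t>0$. On the $k$th interval, (a) shows that the $k$th term is at least $\Lambda_k(u)-\eta_k$ and that the others are nonnegative. Hence $L\ge\Lambda(u)$. Taking $t=\sigma_kr_k$ gives $U=+\infty$.

The events $\{y_k\in E_k',\ y_{k-1}\in E_{k-1}''\}$, for $k$ even, are independent and have probabilities at least $\theta_k/4$. Almost surely infinitely many occur. For such $k$ take $t=r_k$.

- The terms with $j<k$ vanish by (c), since $r_k/r_{k-1}\le\sigma_{k-1}/K_{k-1}$, and $r_k/r_j\le\varepsilon_j\sigma_j/K_j$ for $j\le k-2$.
- The terms with $j>k$ are at most $4\Gamma_jr_j/r_k\le2^{3-j}$ in absolute value.
- The $k$th term is within $\eta_k$ of $\Lambda_k(u)$ by (b).

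Thus $L=\Lambda(u)$. The case $\langle e_1,u\rangle<0$ is symmetric. $\square$

## 5. APPLICATIONS TO SET-VALUED OPTIMIZATION

### 5.1. Tangent sets and epiderivatives

A closed set $M\subseteq\mathbb R^{n+1}$ is *epi-Lipschitz* if, near each boundary point and in suitable linear coordinates, it is the epigraph of a Lipschitz function. At $\mathcal H^n$-almost every boundary point $p$, the cone $T(M,p)$ is then a half-space with an inner normal $\xi$. We write
$$H(c):=\{w\mid\langle\xi,w\rangle\ge c\},\qquad\Pi:=\xi^\perp.$$

**Theorem 5.1.** *Let $M$ be epi-Lipschitz. At $\mathcal H^n$-almost every $p\in\operatorname{bd}M$, one of the following holds.*

(i) *There are a quadratic form $Q$ and symmetric cones $\Sigma_\pm\subseteq\Pi$ such that, for almost every $u\in\Pi$,*
$$(T^2,T'')=\begin{cases}(H(Q(u)),H(0)),&u\in\Sigma_-,\\(\mathbb R^{n+1},\mathbb R^{n+1}),&u\notin\Sigma_-,\end{cases}\qquad(A^2,A'')=\begin{cases}(H(Q(u)),H(0)),&u\in\Sigma_+,\\(\emptyset,\emptyset),&u\notin\Sigma_+.\end{cases}$$

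(ii) *There is $\nu\in\Pi\setminus\{0\}$ such that, for almost every $u\in\Pi$, one has $T^2=T''=\mathbb R^{n+1}$ if $\langle\nu,u\rangle<0$, and $A^2=A''=\emptyset$ if $\langle\nu,u\rangle>0$.*

*Proof.* The statement is local. Let $M=\operatorname{epi}f$ with $f$ Lipschitz of constant $\ell$, and let $a=\nabla f$ where it exists. At a point $x$ of differentiability take $\xi=(-a(x),1)$, and identify $u\in\mathbb R^n$ with $(u,\langle a(x),u\rangle)\in\Pi$. Put
$$\Delta(t,r,w):=\frac2{tr}\Big[f\big(x+tu+\tfrac12trw\big)-f(x)-\big\langle a(x),tu+\tfrac12trw\big\rangle\Big].$$
Since $f$ is Lipschitz, $(w,\rho)$ belongs to $T^2$ (resp., $A^2$) exactly when $\rho-\langle a(x),w\rangle$ is at least the lower (resp., upper) limit of $\Delta(t,t,w)$. The same holds for $T''$ and $A''$, with the limits of $\Delta(t,r,w)$ as $r\to0$ and $t/r\to0$. Moreover,
$$|\Delta(t,r,w)-(t/r)R_f(x,u,t)|\le2\ell|w|.\tag{5.1}$$

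By differentiability, $\Delta\to0$ if $r$ tends to zero slowly enough in terms of $t$. Hence
$$A''\subseteq H(0)\subseteq T''.\tag{5.2}$$
Also $tR_f\to0$. If $|R_f(x,u,t_j)|\to\infty$, we may therefore use $r_j=t_j|R_f(x,u,t_j)|^{1/2}$ in (5.1). It follows that $L=-\infty$ implies $T^2=T''=\mathbb R^{n+1}$, and that $U=+\infty$ implies $A^2=A''=\emptyset$. Together with (5.1), this gives
$$T''\ne\mathbb R^{n+1}\iff u\in S_-(x),\qquad A''\ne\emptyset\iff u\in S_+(x).\tag{5.3}$$
In particular, points of half-space type satisfy (ii).

Now let $x$ lie in a piece $K$, with $\varphi=f-g$ and $Q=\nabla^2g(x)$. For $t\le r\to0$,
$$\Delta(t,r,w)=\frac tr\big(Q(u)+o(1)\big)+\frac{2\varphi(z)}{tr},\qquad z:=x+tu+\tfrac12trw.$$
Fix $u\ne0$. Let $x$ be a density point of the set $K_k$ of (3.4) in the sense of Proposition 2.3(ii), with one axis along $u$. For $\varepsilon>0$, the cylinder
$$\{z-su+v\mid0<s<\varepsilon t,\ v\perp u,\ |v|<\varepsilon tr\}$$
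fills a fixed fraction of a rectangle centered at $x$, of length $O(t)$ and width $O(tr)$. So it meets $K_k$ for small $t$. Hence $\varphi(z)\ge-k\varepsilon^2t^2-\ell'\varepsilon tr$, where $\ell'$ is a local Lipschitz constant of $\varphi$.

Thus, for almost every $x\in K$ with $u\in S_-(x)$, one has $\varphi(z)\ge o(tr)$ for every $w$. This gives $T^2\subseteq H(Q(u))$ and $T''\subseteq H(0)$. Symmetrically, $A^2\supseteq H(Q(u))$ and $A''\supseteq H(0)$ for almost every $x\in K$ with $u\in S_+(x)$.

Lemma 2.4, for a countable dense set of $w$, and the Lipschitz dependence of $\Delta$ on $w$ give $A^2\subseteq H(Q(u))\subseteq T^2$ almost everywhere on $K$. With (5.2), Theorem 3.2 and Fubini's theorem, we obtain (i). $\square$

Let now $X,Y$ be finite-dimensional and $\operatorname{int}C\ne\emptyset$. Assume, as in Theorem 4.3 of [23], that $F_+:=F(\cdot)+C$ has the Aubin property, here around every point of $\operatorname{gph}F$. That is, locally,
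$$F_+(x)\cap\mathcal V\subseteq F_+(x')+\ell|x-x'|\operatorname{cl}B_1.$$
Fix $e\in\operatorname{int}C$. For some $\alpha>0$ and nearby points $(x,y)$, $(x',y')$,
$$(x,y)\in\operatorname{epi}F\ \Longrightarrow\ \big(x',\,y'+\alpha(|x-x'|+|y-y'|)e\big)\in\operatorname{epi}F.$$
So $M:=\operatorname{cl}\operatorname{epi}F$ is a Lipschitz epigraph in the direction $(0,e)$ near its boundary points in $\operatorname{gph}F$. We normalize $\langle\xi,(0,e)\rangle=1$.

**Corollary 5.2.** *Under these assumptions, the following holds at almost every $p\in\operatorname{gph}F\cap\operatorname{bd}M$ with respect to surface measure. Let $\mathcal D$ be the set of $u\in\Pi$ for which $D''_gF(p,u)$ has nonempty domain.*

(i) *Either $\mathcal D$ lies in a half-space of $\Pi$ up to a null set, or there is a quadratic form $Q$ such that, for almost every $u\in\mathcal D$,*
$$D''_gF(p,u)=D_g^{c(2)}F(p,u)=D_gF(p),\qquad D_g^2F(p,u)=D_gF(p)+Q(u)e.\tag{5.4}$$

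(ii) *If $\operatorname{epi}F$ is asymptotically derivable for a set of $u\in\Pi$ of positive measure, then for almost all of these $u$ it is second-order derivable and (5.4) holds.*

(iii) *If $\operatorname{epi}F$ is asymptotically derivable for a nonmeager set of $u\in\Pi$, then $\operatorname{bd}M$ has a second-order Taylor expansion at $p$.*

*Proof.* Since $\operatorname{Min}_CY=\emptyset$, one has $T''\ne X\times Y$ on $\mathcal D$. Also $T(T(M,p),u)=H(0)$ for $u\in\Pi$, and $H(Q(u))=H(0)+(0,Q(u)e)$. So (i) follows from Theorem 5.1.

By (5.2) and (5.3), asymptotic derivability implies $u\in S_-\cap S_+$. In case (ii) of Theorem 5.1 this set is null, which proves (ii). Assertion (iii) follows from Corollary 3.6(ii). $\square$

**Example 5.3.** Let $\Sigma$ be any measurable cone in an open half-space of $\mathbb R^n$. Apply Theorem 4.1 with $L_0=+\infty$ on $\Sigma$, $L_0=-\infty$ elsewhere, and $U_0\equiv+\infty$. Put $F=\{f\}$ and $C=\mathbb R_+$. Since $f\in C^1$, the left side of (5.1) tends to zero.

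Therefore, on a set of points of positive measure and up to null sets of directions, $D_g''F$ exists exactly on $\Sigma$, while $D_g^2F$ is empty-valued. The situation that motivates [23] is thus not confined to null sets, and the first possibility in Corollary 5.2(i) cannot be narrowed.

### 5.2. Second-order KKT multipliers

Let $X$ be a Banach space. Let $C\subseteq\mathbb R^m$ and $D\subseteq\mathbb R^k$ be pointed closed convex cones with nonempty interior. For arbitrary maps $F:X\rightrightarrows\mathbb R^m$ and $G:X\rightrightarrows\mathbb R^k$, consider
$$(\mathrm P_b)\qquad\operatorname{Min}_CF(x)\quad\text{s.t.}\quad G(x)\cap(b-D)\ne\emptyset.$$
A feasible pair $(x_0,y_0)\in\operatorname{gph}F$ is a *weak minimizer* if no feasible $x$ has a value in $y_0-\operatorname{int}C$. Given $z_0\in G(x_0)\cap(b-D)$, a direction $(u,v,w)\in T(\operatorname{epi}(F,G),(x_0,y_0,z_0))$ is *critical* if $v\in-C$ and $w\in-\operatorname{cl}\operatorname{cone}(D+z_0-b)$. Put
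$$V:=\operatorname{cl}\big((F,G)(X)+C\times D\big).$$

**Theorem 5.4.** *For almost every $b$ there is an $\mathcal H^{m-1}$-null set $N_b$ with the following property. Let $(x_0,y_0)$ be a weak minimizer of $(\mathrm P_b)$ with $y_0\notin N_b$, let $z_0\in G(x_0)\cap(b-D)$, and put $p:=(y_0,b)$. Then $T(V,p)$ is a half-space with inner normal $(c^*,d^*)\in C^*\times D^*$, where $c^*\ne0$ and $\langle d^*,z_0-b\rangle=0$.*

*Assume also that $T''(V,p,\cdot)\ne\mathbb R^{m+k}$ on a set of directions that is nonmeager in every open half-space of $\Pi$. Then there is a quadratic form $Q$ such that, for every critical direction $(u,v,w)$, one has $\langle c^*,v\rangle=\langle d^*,w\rangle=0$ and*
$$\langle c^*,y\rangle+\langle d^*,z\rangle\ge\begin{cases}0&\text{for }(x,y,z)\in T'',\\Q(v,w)&\text{for }(x,y,z)\in T^2.\end{cases}$$
*Here $T''$ and $T^2$ are the tangent sets of $\operatorname{epi}(F,G)$ at $(x_0,y_0,z_0)$ in the direction $(u,v,w)$.*

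*Proof.* Since $V+C\times D\subseteq V$, the set $V$ is epi-Lipschitz and its inner normals lie in $C^*\times D^*$. Weak minimality gives $p\in\operatorname{bd}V$.

Apply the coarea formula ([7], 3.2.22) to the projection $(y,b)\mapsto b$ on $\operatorname{bd}V$. Its Jacobian vanishes where $c^*=0$. So, for almost every $b$, an $\mathcal H^{m-1}$-null set $N_b$ accounts for all points of the fibre where $c^*=0$, where there is no tangent half-space, or where Corollary 3.6 fails.

The segment from $p$ to $(y_0,z_0)$ lies in $V$, so $\langle d^*,z_0-b\rangle\ge0$. Equality holds because $z_0-b\in-D$.

By (5.3) and Corollary 3.6(i), there is a quadratic form $Q$ with
$$\langle(c^*,d^*),q-p\rangle\ge\tfrac12Q(q-p)+o(|q-p|^2),\qquad q\in V.\tag{5.5}$$
If $(x',y',z')\in\operatorname{epi}(F,G)$, then $q=(y',z'+b-z_0)\in V$ and $q-p=(y'-y_0,z'-z_0)$. For a critical direction, (5.5) gives $\langle c^*,v\rangle+\langle d^*,w\rangle\ge0$. Both terms are nonpositive, so both vanish. Finally, insert $q-p=t_j(v,w)+\frac12t_jr_j(y_j,z_j)$ in (5.5), divide by $\frac12t_jr_j$, and pass to the limit. $\square$

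**Remark 5.5.** (i) The first inequality in Theorem 5.4 is the multiplier rule of Theorem 4.2 in [23]. Here one multiplier serves all critical directions, with no convexity assumption and no constraint qualification. In exchange, a null set is excluded and the hypothesis on $T''(V,p,\cdot)$ is imposed. The term $Q(v,w)$ plays the role of Kawasaki's envelope-like term [10].

(ii) Our results say nothing about a prescribed exceptional point. In the half-space case they classify the derivates completely, but for a set that is not $C^1$ they do not describe the shapes of the nontrivial tangent sets.
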